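# Inverse Linear Programming with Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Summary.** The right hand side and the objective of a linear program with $n$ variables are to be chosen from affine sets so that an optimal solution comes as close as possible to a target. Dempe and Lohse test local optimality for this problem in polynomial time at points where the norm is differentiable and a rank condition holds. We show that, for almost all data, their criterion is exact without either assumption, and we determine how much randomness an efficient test needs. Let the matrices be fixed, and let every entry of the data vectors receive $\beta\ge\log_2 n$ random bits. For the $l_1$-, $l_2$- and $l_\infty$-norm, every feasible point can then be tested in expected time $\beta^{O(n/\beta)}$ times a polynomial. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor for the $l_1$- and $l_2$-norm whenever $\beta=o(n)$ is nondecreasing and efficiently computable. Thus linearly many random bits per entry give a polynomial test, and sublinearly many do not.

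## 1 Introduction

For a matrix $A\in\mathbb R^{m\times n}$ of rank $m$, write $\Psi(b,c)$ for the set of maximizers of

$$\max\{c^\top x:\ Ax=b,\ x\ge0\}.\tag{1}$$

The parameters range over the affine sets

$$\mathcal B=\{b:\ Bb=\tilde b\},\qquad \mathcal C=\{c:\ Cc=\tilde c\},$$

where $B$ has full row rank. Given a target $x^0\in\mathbb R^n$ and a seminorm, the inverse problem of Dempe and Lohse [5] is

$$\min\{\|x-x^0\|:\ x\in\Psi(b,c),\ b\in\mathcal B,\ c\in\mathcal C\}.\tag{2}$$

Its objective function is denoted by $f$. In contrast to the classical setting [1], the target need not be optimal for any admissible parameters. Related feasibility problems are classified in [3].

Recognizing a local solution of a linear bilevel program is NP-hard [15]; for the computation of local solutions see [9, 14]. For (2), a polynomial test is derived in [5] under two assumptions on the tested point $\bar x$. The first is differentiability of $f$ at $\bar x$. The second is the full rank condition on the columns of $A$,

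$$\operatorname{span}\{A_i:\ \bar x_i>0\}=\mathbb R^m.\tag{FRC}$$

The norms of primary interest in [5], however, are polyhedral, and their minimizers commonly lie at kinks. Example 1 of [5] shows that the test can then fail.

Difficulties of this kind are usually answered by showing that they disappear for almost all data [6, 11, 13]. Such results concern perturbations of infinite precision. We ask what a perturbation with $\beta$ bits per entry achieves, in the spirit of smoothed analysis [12] and its discrete version [2]. The results are the following.

- For every seminorm and almost all $(\tilde b,x^0)$, a single convex problem decides local optimality at each feasible point (Theorem 2).
- After a perturbation of $\tilde b,\tilde c,x^0$ with $\beta\ge\log_2n$ bits per entry, local optimality for the $l_1$-, $l_2$- and $l_\infty$-norm can be decided in expected time $\beta^{O(n/\beta)}$ times a polynomial. This bound is uniform over the feasible points (Theorem 3).
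- Under the randomized Exponential Time Hypothesis, time $\beta^{\Omega(n/\beta)}$ is necessary for every nondecreasing, efficiently computable $\beta$ with $\log_2n\le\beta=o(n)$. This holds for the $l_1$-norm at points satisfying (FRC), and for the $l_2$-norm at points of differentiability (Theorem 4).

The first result follows a familiar pattern. The main contribution is the matching pair of bounds. The lower bound draws on the link between degeneracy and subset sums [4], and on the idea from [7] that a solution can be planted in a dense random subset sum instance almost without changing its distribution.

Throughout, the matrices $A,B,C$ are not perturbed, and the tested point may depend on the perturbation. We treat the recognition of local solutions, not their computation.

## 2 Reformulation via Complementarity

Put $M=BA$ and

$$P=\{x\ge0:\ Mx=\tilde b\},\qquad Z=\{z\ge0:\ z=A^\top y-c\ \text{ for some } y\in\mathbb R^m,\ c\in\mathcal C\}.$$

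By linear programming duality, $x$ is feasible for (2) if and only if $x\in P$ and $x^\top z=0$ for some $z\in Z$. As in [5], a feasible point $\bar x$ is called *locally optimal* if $f(x)\ge f(\bar x)$ for all feasible $x$ near $\bar x$, whichever parameters belong to $x$.

Fix a feasible point $\bar x$ and let

$$I(\bar x)=\{i:\ \bar x_i=0\},\qquad Z(\bar x)=\{z\in Z:\ z_i=0\ \ \forall i\notin I(\bar x)\}.$$

**Definition 1.** *A set $J\subseteq I(\bar x)$ is releasable if some $z\in Z(\bar x)$ satisfies $z_J=0$.*

The empty set is releasable, and so is every subset of a releasable set. Releasability is decided by one linear system. For $J\subseteq I(\bar x)$ put

$$P_J=\{x\in P:\ x_i=0\ \ \forall i\in I(\bar x)\setminus J\}.$$

The following is Lemma 1 of [5] in our notation.

**Lemma 1.** *The point $\bar x$ is locally optimal if and only if it minimizes $f$ on $P_J$ for every releasable set $J$.*

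*Proof.* For releasable $J$, the polyhedron $P_J$ contains $\bar x$ and consists of feasible points. Conversely, let $x$ be feasible and so close to $\bar x$ that $x_i>0$ for all $i\notin I(\bar x)$. Any $z\in Z$ with $x^\top z=0$ lies in $Z(\bar x)$. Hence $J=\{i\in I(\bar x):x_i>0\}$ is releasable, and $x\in P_J$. So, near $\bar x$, the feasible set is the union of these finitely many polyhedra. On each of them local and global minimality agree, since $f$ is convex. □

## 3 Optimality via Multipliers

Define the convex set of multipliers

$$\Lambda(\bar x)=\{\lambda=g-M^\top u:\ g\in\partial f(\bar x),\ u\text{ arbitrary},\ \lambda_i=0\ \ \forall i\notin I(\bar x)\}.$$

**Definition 2.** *The defect $\delta(\bar x)$ is the dimension of $\Lambda(\bar x)$. If this set is empty, we put $\delta(\bar x)=0$.*

The defect accounts for nonsmoothness and degeneracy together.

**Theorem 1.** *A feasible point $\bar x$ is locally optimal if and only if, for every releasable set $J$ with $|J|\le\delta(\bar x)+1$,*

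$$\text{there is }\lambda\in\Lambda(\bar x)\text{ with }\lambda_J\ge0.\tag{3}$$

*Proof.* The function $f$ is finite and convex, and $P_J$ is a polyhedron. By the Karush–Kuhn–Tucker theorem [10, §28], $\bar x$ minimizes $f$ on $P_J$ if and only if (3) holds. Necessity now follows from Lemma 1.

For sufficiency, note first that the case $J=\emptyset$ gives $\Lambda(\bar x)\ne\emptyset$. Let $J$ be any releasable set. The convex sets $\{\lambda\in\Lambda(\bar x):\lambda_j\ge0\}$, $j\in J$, lie in an affine space of dimension $\delta(\bar x)$. Any $\delta(\bar x)+1$ or fewer of them intersect, because subsets of $J$ are releasable. By Helly's theorem they all intersect. Hence (3) holds for $J$, and Lemma 1 applies. □

Let $I^0(\bar x)$ consist of those $i\in I(\bar x)$ for which $\{i\}$ is not releasable. This is the index set of the same name in [5].

**Corollary 1.** *If $\delta(\bar x)=0$, then $\bar x$ is locally optimal if and only if it solves the convex problem*

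$$\min\{f(x):\ x\in P,\ x_i=0\ \ \forall i\in I^0(\bar x)\}.\tag{4}$$

*Proof.* If $\Lambda(\bar x)$ is empty, both properties fail. If $\Lambda(\bar x)=\{\lambda\}$, both say that $\lambda_i\ge0$ for all $i\in I(\bar x)\setminus I^0(\bar x)$. □

*Remark 1.* Differentiability determines $g$, and (FRC) then determines $B^\top u$. So the assumptions of [5] imply $\delta(\bar x)=0$, and Corollary 1 gives the criterion obtained there.

*Example 1.* The bound $\delta(\bar x)+1$ cannot be lowered. Let $r\ge2$. Take variables $x_1,\dots,x_r,t_0,\dots,t_r$, the fixed constraints $x_j+t_j=1$ for $j=1,\dots,r$, the $l_\infty$-norm and the target $0$. Let $\mathcal C$ require that the costs of the $x_j$ vanish and that those of the $t_j$ sum to $-1$.

At the point with all $x_j=1$ and $t=0$, condition (FRC) holds. The multipliers of $t_1,\dots,t_r$ form the simplex $\{\lambda\le0:\sum_j\lambda_j=-1\}$, and that of $t_0$ is zero. So the defect is $r-1$. Condition (3) fails exactly when $J$ contains all of $t_1,\dots,t_r$. This set is releasable, so the point is not locally optimal, but no smaller set reveals it.

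For statements on running time, all data and $\bar x$ are rational, and we admit two kinds of norms.

- A *polyhedral seminorm of size $q$* is given as $\|x\|=\max\{g^\top x:g\in G\}$, where the polytope $G$ is a linear image of a polyhedron described by $q$ inequalities. The $l_1$- and the $l_\infty$-norm have size at most $2n+1$.
- For the $l_2$-norm we replace $f$ by $\frac12\|x-x^0\|_2^2$ and put $q=0$. This changes neither the local solutions nor the proof of Theorem 1.

*Remark 2.* In both cases $\Lambda(\bar x)$ is a linear image of a polyhedron whose description can be computed in polynomial time. Hence $\delta(\bar x)$ can be computed, and (3) can be checked, by linear programming. Theorem 1 therefore yields a test that is correct on all inputs. It spends polynomial time on each of at most $h(\delta(\bar x))$ index sets, where

$$h(s)=\sum_{i\le s+1}\binom ni .$$

## 4 A Bound for the Defect

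We begin with perturbations of infinite precision.

**Theorem 2.** *Fix $A$, $B$ and an arbitrary seminorm. For Lebesgue almost all $(\tilde b,x^0)$ the following holds for all $C$ and $\tilde c$: every feasible point has defect zero, and it is locally optimal if and only if it solves (4).*

*Proof.* For $I\subseteq\{1,\dots,n\}$ consider the convex function

$$\varphi_I(\tilde b,x^0)=\inf\{\|x-x^0\|:\ Mx=\tilde b,\ x_I=0\}.$$

Its domain is a linear subspace. If this subspace is proper, we discard it. Otherwise $\varphi_I$ is finite everywhere, and we discard the null set on which it is not differentiable [10, Theorem 25.5].

Let $(\tilde b,x^0)$ lie outside these finitely many null sets. Let $\bar x$ be feasible, $I=I(\bar x)$, and $g-M^\top u\in\Lambda(\bar x)$. If $Mx=b'$ and $x_I=0$, then $(g-M^\top u)^\top(x-\bar x)=0$. So every $x'$ satisfies

$$\|x-x'\|\ \ge\ \|\bar x-x^0\|+u^\top(b'-\tilde b)-g^\top(x'-x^0).$$

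It follows that $\varphi_I(\tilde b,x^0)=\|\bar x-x^0\|$ and that $(u,-g)$ is a subgradient of $\varphi_I$ there. By differentiability it is unique. Thus $\delta(\bar x)=0$, and Corollary 1 applies. □

We now pass to finite precision.

**Definition 3.** *A $\beta$-bit perturbation with rational mesh $\sigma>0$ adds $\sigma\xi$ to each entry of $\tilde b,\tilde c,x^0$. The numbers $\xi$ are independent and uniform on $\{0,\dots,2^\beta-1\}$.*

Let $\delta^*$ be the largest defect of a feasible point of the perturbed problem, or zero if there is no such point.

**Lemma 2.** *For a polyhedral seminorm of size $q$, or the $l_2$-norm, and every integer $s\ge1$,*

$$\Pr[\delta^*\ge s]\le2^{\,n+q-\beta s}.$$

*Proof.* Consider the polyhedral case. Each $\partial f(\bar x)$ is a face of $G$, and $G$ has at most $2^q$ nonempty faces. For such a face $\Gamma$ and an index set $I$ define

$$W(I,\Gamma)=\{(g,u):\ g\in\operatorname{span}(\Gamma-\Gamma),\ (g-M^\top u)_i=0\ \ \forall i\notin I\}.$$

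These at most $2^{n+q}$ subspaces do not depend on the perturbation.

Let $\bar x$ be feasible, with $I(\bar x)=I$ and $\partial f(\bar x)=\Gamma$. The difference of two multipliers has the form $g-M^\top u$ with $(g,u)\in W(I,\Gamma)$. Hence $\delta(\bar x)\le\dim W(I,\Gamma)$. Moreover, every $(g,u)\in W(I,\Gamma)$ satisfies $g^\top(\bar x-x^0)=0$ and $(g-M^\top u)^\top\bar x=0$. Therefore

$$g^\top x^0-u^\top\tilde b=0\qquad\forall(g,u)\in W(I,\Gamma).\tag{5}$$

If $\dim W(I,\Gamma)\ge s$, then (5) determines some $s$ entries of $(\tilde b,x^0)$ from the others. So it holds with probability at most $2^{-\beta s}$. A union bound finishes this case.

For the $l_2$-norm, use the same argument with $\operatorname{span}(\Gamma-\Gamma)$ replaced by $\{0\}$. □

**Theorem 3.** *Consider any instance of (2) with $n\ge2$ and with a polyhedral seminorm of size $q$ or the $l_2$-norm. Apply a $\beta$-bit perturbation with $\beta\ge\log_2n$ and any mesh. At every feasible point, the test of Remark 2 inspects at most $h(\delta^*)$ index sets, and*

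$$\mathbb E\,h(\delta^*)\le(n+1)\,(e\beta)^{(n+q)/\beta+2}.$$

*Proof.* Put $s_0=\lceil(n+q)/\beta\rceil$. Lemma 2 gives $\Pr[\delta^*\ge s_0+j]\le n^{-j}$. We also have $h(s+1)\le n\,h(s)$ and $\delta^*\le n$. Consequently

$$\mathbb E\,h(\delta^*)\le h(s_0)+\sum_{j=1}^n n^{-j}h(s_0+j)\le(n+1)h(s_0).$$

If $s_0+1\le n$, the usual estimate for binomial sums gives

$$h(s_0)\le\Big(\frac{en}{s_0+1}\Big)^{s_0+1}\le(e\beta)^{s_0+1}.$$

Otherwise $h(s_0)=2^n$ satisfies the same final bound. Since $s_0+1\le(n+q)/\beta+2$, the claim follows. □

## 5 A Matching Lower Bound

Lemma 2 leaves room for a defect of order $n/\beta$. We show that this room can be used to encode a satisfiability problem. A block of $O(\beta)$ variables will cancel the perturbation of one equation exactly, and each such equation will control about $\log_2\beta$ Boolean variables.

Let $\log_2n\le\beta\le n/200$, take the mesh $1$, and put

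$$N=2^\beta,\qquad L=6\beta,\qquad r=\Big\lfloor\frac n{100\beta}\Big\rfloor\ge2,\qquad p=\lfloor\log_2\beta\rfloor.$$

Let $Q$ be the least power of two with $Q\ge n^3N$.

A *block* consists of the following independent random integers:

- $a_0,\dots,a_L$, uniform on $\{1,\dots,Q\}$;
- $v_0,\dots,v_L$, where $v_i-1-i(Q+N)$ is uniform on $\{0,\dots,N-1\}$;
- $\tau$, uniform on $\{0,\dots,Q-1\}$.

Denote its law by $\mu$. A *selection* is a pair $(U,i)$ with $U\subseteq\{1,\dots,L\}$ and

$$a(U)-v_i=\tau,\qquad\text{where }a(U)=a_0+\sum_{k\in U}a_k.\tag{6}$$

We need not find a selection for a given block, because the two can be generated together.

**Lemma 3.** *There is a randomized polynomial time procedure that either fails or returns a block with a selection. The probability of returning a given block is $\rho$ times its $\mu$-probability, where the function $\rho$ satisfies $\mathbb E_\mu\rho\le1$ and $\mathbb E_\mu|\rho-1|\le3/n$.*

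*Proof.* Consecutive numbers $v_i$ differ by more than $Q$, so the intervals $[v_i,v_i+Q-1]$ are disjoint. They cover all but at most $2N(L+1)$ integers of $[1,(L+1)Q]$.

Draw $a$ and $v$ according to $\mu$, and draw $U$ uniformly. If $a(U)$ lies in the $i$th interval, return the block with $\tau=a(U)-v_i$ and the selection $(U,i)$. If it lies in no interval, fail. Since $a_0$ is uniform, the failure probability is at most $2N(L+1)/Q\le2/n^2$.

Let $X$ count the sets $U$ with $a(U)-\tau\in\{v_0,\dots,v_L\}$. Then $\rho=QX/2^L$, and $\mathbb E_\mu\rho$ is the success probability. Hence

$$1-2/n^2\le\mathbb E_\mu\rho\le1.$$

Under $\mu$, a fixed set $U$ is counted with probability at most $1/Q$, as one sees by varying $\tau$. For two different sets $U,U'$ we may assume that some $k$ belongs to $U'\setminus U$. Whether $U$ is counted does not depend on $a_k$. Given all other numbers, at most one value of $a_k$ causes $U'$ to be counted. So both are counted with probability at most $1/Q^2$. This gives

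$$\mathbb E_\mu\rho^2\le1+Q/2^L\le1+2/n^2,$$

where we used $Q<2n^3N$ and $2^L=N^6\ge n^5N$. Therefore $\mathbb E_\mu(\rho-1)^2\le6/n^2$, and the Cauchy–Schwarz inequality completes the proof. □

Let $\Phi$ be a formula in conjunctive normal form with $rp$ Boolean variables and between $1$ and $n/2$ clauses. Each clause has three literals, counted with repetitions. Split the Boolean variables into $r$ groups of size $p$. We build one instance of (2) for the $l_1$-norm and one for the $l_2$-norm.

**Variables.** The linear program has:

- a *choice variable* $x_\alpha$ for each truth assignment $\alpha$ of each group, where $t_j$ denotes the sum of the choice variables of group $j$;
- a variable $x_\ell$ for each literal $\ell$, and a variable $x_K$ for each clause $K$;
- for each $j=1,\dots,r-1$, two *elastic variables* $x_j^+,x_j^-$ and $2L+2$ *items* $x_k$, of which $L+1$ are called plus items and $L+1$ minus items;
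- for each item $x_k$, a *partner* $x_{k'}$ and, in the $l_2$-case only, a *filler* $x_{k''}$.

Apart from the clause variables, there are at most $47\beta r\le n/2$ variables. We repeat a clause until the total is exactly $n$.

**Constraints.** To each $j\le r-1$ belongs an independent block. Its numbers $a_i$ are the weights of the plus items, its numbers $v_i$ are the weights of the minus items, and its last number is denoted by $\tau_j$. Write $w_k$ for the weight of item $k$. The system $Ax=b$ consists of the equations

$$\sum_{\text{plus items of }j}x_k-\sum_{\text{minus items of }j}x_k+x_j^+-x_j^-+r(t_j-t_{j+1})=\tau_j\tag{7}$$

for $j=1,\dots,r-1$ and, in the $l_2$-case only,

$$x_k+x_{k''}=w_k\quad\text{for every item }k.\tag{8}$$

The matrix $A$ has full row rank. We take $B$ to be the identity, so $b=\tilde b$.

**Costs.** Put $H=500rN$ and $\gamma=-c$. Before perturbation, $\mathcal C$ is given by

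$$\begin{aligned}
&\gamma_k+\gamma_{k'}=H,\qquad \gamma_{k''}=0,\qquad \gamma_j^+=N,\qquad\gamma_j^-=N,\qquad \gamma_\ell+\gamma_{\neg\ell}=H,\\
&\sum_{\ell\text{ false under }\alpha}\gamma_\ell-\gamma_\alpha=\frac H{10},\qquad\qquad \sum_{\ell\in K}\gamma_\ell-\gamma_K=\frac H2 .
\end{aligned}\tag{9}$$

There is one equation for each item, filler, elastic variable, Boolean variable, assignment $\alpha$ and clause. The perturbation raises each right hand side by less than $N$.

**Target.** Before perturbation, the target is $1$ for choice variables and partners. It is $-2N$ for literal, clause and elastic variables. In the $l_1$-case, the perturbed target of item $k$ is its weight $w_k$. In the $l_2$-case, the unperturbed target is $0$ for items and $-2nQ$ for fillers.

Every number of a block appears as exactly one entry of $(\tilde b,x^0)$, and it stands for the value after perturbation. The unperturbed values are $1+i(Q+N)$ for $v_i$, $1+N\eta$ for $a_i$, and $N\eta$ for $\tau$. Here a fresh $\eta$ is drawn uniformly from $\{0,\dots,Q/N-1\}$ each time. Thus our instance is a $\beta$-bit perturbation of a random instance that is chosen independently of the perturbation.

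**The tested point.** Suppose that every block has a selection, and call the items occurring in (6) *selected*. Define $\bar x$ as follows.

- A selected item equals its weight, and its partner is zero.
- Any other item is zero, and its partner equals its own perturbed target, which is positive.
- Fillers are determined by (8). All remaining variables are zero.

By (6), we have $\bar x\in P$.

**Lemma 4.** *For every outcome of the random choices and all selections, $\bar x$ is feasible for (2). It is locally optimal if and only if $\Phi$ is unsatisfiable. In the $l_1$-case it satisfies (FRC), and in the $l_2$-case it differs from $x^0$.*

*Proof.* In the $l_1$-case, each row (7) contains a selected plus item. Its column is a unit vector, so (FRC) holds. In both cases the choice variables show that $\bar x\ne x^0$.

*Step 1: consequences of dual feasibility.* Let $z=A^\top y+\gamma\in Z$, where $y_j$ belongs to (7) and $y_k$ to (8). The elastic variables give $|y_j|\le2N$, and the fillers give $y_k\ge-N$. Hence

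$$z_k+z_{k'}\ge H-3N>0\quad\text{for every item }k.\tag{10}$$

The columns of literal and clause variables are zero, so $\gamma_\ell\ge0$ and $\gamma_K\ge0$. Furthermore, $|z_\alpha-\gamma_\alpha|\le4rN$. If $z_\alpha=0$, then by (9) every literal that is false under $\alpha$ satisfies

$$\gamma_\ell\le H/10+N+4rN\le0.11H.$$

Suppose that $z_\alpha=0$ for one assignment $\alpha$ in every group. A clause $K$ falsified by the combined assignment would have $\gamma_K\le0.33H-H/2<0$. So the combined assignment satisfies $\Phi$.

*Step 2: construction of dual solutions.* Put $y_j=0$ for all $j$. In the $l_2$-case put $y_k=-\gamma_{k''}\in(-N,0]$, which makes $z_{k''}=0$. The costs $\gamma_k,\gamma_{k'}$ are constrained only through their sum. Choose them so that $z_k=0$ if $k$ is selected, and $z_{k'}=0$ otherwise. The other of these two components is then positive, and so are the components of the elastic variables.

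It remains to choose the costs of the literals. Give opposite literals equal costs, so that each is at least $H/2$. Then (9) makes all $\gamma_\alpha$ and $\gamma_K$ positive. Thus $Z(\bar x)\ne\emptyset$, and $\bar x$ is feasible.

If $\Phi$ has a satisfying assignment $(\alpha_1,\dots,\alpha_r)$, we can choose these costs differently. In group $j$, give one false literal the cost equal to the perturbed right hand side of the equation of $\alpha_j$. Give the other false literals cost zero. Then $\gamma_{\alpha_j}=0$, and every true literal costs at least $0.89H$. Every clause contains a true literal, and every other assignment of group $j$ makes some true literal false. So all remaining $\gamma_\alpha$ and all $\gamma_K$ are positive. Hence $\{\alpha_1,\dots,\alpha_r\}$ is releasable.

*Step 3: the satisfiable case.* Increase $x_{\alpha_1},\dots,x_{\alpha_r}$ by the same small amount. The equations (7) and (8) remain valid, and the new point is feasible by Step 2. These variables have targets at least $1$, so $f$ decreases. Thus $\bar x$ is not locally optimal.

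*Step 4: the unsatisfiable case.* Let $J$ be releasable, $x\in P_J$ and $d=x-\bar x$. By Step 1, some group has no assignment in $J$. So one of the sums $t_j$, evaluated at $x$, is zero. Together with (7) this gives

$$\sum_{j=1}^r t_j\ \le\ r\sum_{j=1}^{r-1}|t_j-t_{j+1}|\ \le\ \sum_{\text{items }k}|d_k|+\sum_{j=1}^{r-1}(x_j^++x_j^-)=:D.\tag{11}$$

By (10), $J$ contains neither an unselected item nor the partner of a selected item. These variables do not move, and neither do the fillers of unselected items. The partners of unselected items start at their targets. Literal and clause variables start at zero and have negative targets. Moving any of these variables cannot decrease $f$.

In the $l_1$-case, the selected items start at their targets, and the elastic variables have negative targets. Therefore

$$f(x)-f(\bar x)\ge D-\sum_jt_j\ge0.$$

In the $l_2$-case, we use $f(x)-f(\bar x)\ge(\bar x-x^0)^\top d$. A choice variable contributes at least $-Nd_\alpha$, and an elastic variable at least $N$ times its value. For a selected item, (8) gives $d_k=-d_{k''}\le0$. Since $w_k\le nQ$, the item and its filler together contribute

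$$(x_k^0-w_k-x^0_{k''})\,|d_k|\ge(nQ-N)|d_k|\ge N|d_k|.$$

Hence $f(x)-f(\bar x)\ge N\big(D-\sum_jt_j\big)\ge0$ by (11).

In both cases Lemma 1 shows that $\bar x$ is locally optimal. □

Even without perturbation, this shows that neither assumption of [5] can simply be dropped.

**Corollary 2.** *Deciding local optimality in (2) is coNP-complete for the $l_1$-norm at points satisfying (FRC). It is also coNP-complete for the $l_2$-norm at points different from $x^0$.*

*Proof.* A releasable set violating (3) certifies that a point is not locally optimal. For hardness, take $\beta=\lceil\log_2n\rceil$ with $n$ polynomial in the size of the formula, and add unused Boolean variables to reach $rp$. Set all $\xi$ and $\eta$ equal to zero. Then $(\emptyset,0)$ is a selection for every block, and Lemma 4 applies. □

To state the lower bound, we use a requirement that is weaker than a bound on the expectation.

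**Definition 4.** *A test is a deterministic algorithm that decides local optimality correctly. It has typical running time $T(n)$ under $\beta(n)$-bit perturbations if there is a polynomial $\pi$ with the following property. For every instance with $n$ variables and every mesh, with probability at least $1/2$ over the perturbation, the test stops at every rational feasible point within $T(n)\,\pi(n+\beta+\text{input length})$ steps.*

The randomized Exponential Time Hypothesis (rETH) says that, for some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$. By the sparsification lemma [8], there are then constants $\varepsilon_0>0$ and $\Delta$ such that time $O(2^{\varepsilon_0\nu})$ is impossible even for formulas with at most $\Delta\nu$ clauses.

**Theorem 4.** *Assume rETH. There is $\varepsilon_1>0$ such that the following holds for every nondecreasing integer function $\beta(n)$ that is computable in time polynomial in $n$ and satisfies $\log_2n\le\beta(n)=o(n)$. For the $l_1$-norm and for the $l_2$-norm, no test has typical running time $\beta^{\varepsilon_1n/\beta}$.*

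*This remains true if $\mathcal B$ is a singleton and the test need only work at points satisfying (FRC) in the $l_1$-case, or at points different from $x^0$ in the $l_2$-case.*

*Proof.* Put $\varepsilon_1=\varepsilon_0/1600$ and suppose that such a test exists. Write $\omega(n)=(n/\beta)\log_2\beta$. For all $n$ beyond some $n_0$ we have $\beta\le n/200$ and

$$\omega(n)/400\le rp\le\omega(n)/100,\qquad \omega(n)\le2\,\omega(n-1).$$

The last inequality holds because $\beta$ is nondecreasing and $(\log_2\beta)/\beta$ decreases for $\beta\ge3$. Since $\beta\to\infty$, we have $\omega(n)=o(n)$. Distinguishing $\beta\le\sqrt n$ from $\beta>\sqrt n$ shows that $\log n=o(\omega(n))$.

Let $\Phi$ have $\nu$ variables and at most $\Delta\nu$ clauses. Choose the least $n>n_0$ with $rp\ge\nu$. For large $\nu$, minimality gives $\omega(n)\le800\nu$. It follows that $\log n=o(\nu)$. Also $\nu\le rp=o(n)$, so $\Delta\nu\le n/2$. After adding unused Boolean variables, we may apply the construction to $\Phi$.

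Generate the $r-1$ blocks and their selections by Lemma 3, and perturb all other entries as in Definition 3. Relative to the law of the perturbed random instance, the generated instance has density $\rho_1\cdots\rho_{r-1}$. Independence and a telescoping sum give

$$\mathbb E\,|\rho_1\cdots\rho_{r-1}-1|\le\sum_j\mathbb E|\rho_j-1|\le3r/n\le0.03.$$

Definition 4 applies to each unperturbed instance, and hence to our random one. So, with probability at least $0.47$, the generation succeeds and produces an instance on which the test meets its time bound at all points in question, including $\bar x$.

Run the test at $\bar x$ and interrupt it when this bound is reached. By Lemma 4, any answer decides the satisfiability of $\Phi$ correctly. A constant number of repetitions therefore gives a bounded-error algorithm with running time

$$2^{\varepsilon_1\omega(n)}\,n^{O(1)}\le2^{\varepsilon_0\nu/2+o(\nu)}.$$

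This contradicts rETH. □

*Remark 3.* The difficulty is not caused by an exponentially small perturbation. All entries of $\tilde b,\tilde c,x^0$ in the construction are $O(n^4N)$ in absolute value, while the perturbation ranges over $N$ consecutive integers.

Theorem 3, Markov's inequality and Theorem 4 together give the following.

**Corollary 3.** *Consider the $l_1$- or the $l_2$-norm, and let $\beta(n)\ge\log_2n$ be nondecreasing and computable in time polynomial in $n$.*

1. *If $\beta=\Omega(n)$, then local optimality in (2) can be tested in expected polynomial time after a $\beta$-bit perturbation, uniformly over the feasible points.*
2. *If $\beta=o(n)$ and rETH holds, then the best typical running time is $\beta^{\Theta(n/\beta)}$, which is not polynomial.*
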